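\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

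\title{Optimal Self-Distillation for Rectified Flow\\Beyond Linear Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model can be retrained on a mixture of its training targets and its own predictions.
For rectified flow (RF), such self-distillation (SD) is known to lower the velocity risk under two restrictions: the model is a linear probe with a ridge penalty, and the teacher's risk is nonstationary in that penalty.
We show that neither restriction is essential when the data have a density.
First, strict improvement and the sign rule hold for networks trained end to end, including ReLU and attention networks of any size, almost surely at all but finitely many penalties.
No condition on the Hessian is needed, and one lightly distilled student recovers the optimal gain of the linear theory.
Second, if the student uses a smaller penalty than the teacher, one round with convex mixing almost surely improves the teacher at \emph{every} penalty, including the optimally tuned one.
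We prove this for linear probes under a sharp spectral condition, and for analytic networks with more samples than parameters and weight decay toward a random center.
We also treat gradient descent and the actual Wasserstein error of the sampler, and show that extrapolating from a pure-distilled network can violate the sign rule.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Retraining a generative model on its own outputs can degrade it \cite{shumailov}, but its predictions can also be a useful signal when combined with real targets.
The sharpest guarantees of the second kind concern ridge regression, where the fit depends linearly on the targets.
A network trained end to end has no such linearity.
We ask how much of the ridge theory survives without it.

Our setting is rectified flow (RF) \cite{liu,lipman,albergo}.
Given noise $X_0\sim\rho_0$ and data $X_1\sim\rho_1$, put
\begin{equation}
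X_t=(1-t)X_0+tX_1,\qquad u=X_1-X_0 .
\end{equation}
A teacher is fitted by regressing $u$ on $(t,X_t)$ with penalty level $\lambda$.
In self-distillation (SD), a student is then fitted at the same inputs to the targets $(1-\xi)u+\xi\widehat u$, where $\widehat u$ is the teacher's prediction.

Let $R(\lambda)$ be the teacher's risk.
For a linear probe with a ridge penalty, Roy, Mukherjee and Patil \cite[Theorem~2]{roy} prove that the best coefficient and its gain are
\begin{equation}
\label{eq:known}
\xi^\star=-\frac{\lambda R'(\lambda)}{2D(\lambda)},\qquad
R(\lambda)-R^\star_{\sd}(\lambda)=\frac{\lambda^2R'(\lambda)^2}{4D(\lambda)} .
\end{equation}
Here $D(\lambda)$ is the mean squared distance between the teacher and the pure-distilled student ($\xi=1$).
Two cases lie outside this guarantee.
One is nonlinear end-to-end training, which those authors pose as an open problem.
The other is a teacher with $R'(\lambda)=0$, such as an optimally tuned one, for which the gain in \eqref{eq:known} vanishes.

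We prove strict improvement in both cases.
The starting point is an invariance that does not use linearity: moving the targets toward the teacher's fit, while lowering the penalty in the same proportion, leaves the teacher optimal.
The plane of student penalties and mixing coefficients therefore contains a whole segment on which the student equals the teacher.
Perturbing the end of this segment gives the sign rule.
Perturbing its interior gives further directions, which improve even a tuned teacher.

\subsection{Contributions and outline}

\begin{enumerate}[leftmargin=2em]
\item \textbf{Strict improvement for end-to-end training.}
Section~\ref{sec:same} shows that the student with coefficient $\xi$ lies within $O(\xi^2)$ of the teacher with penalty $\lambda/(1-\xi)$ (Proposition~\ref{prop:tangent}).
This yields strict improvement, the sign rule, and both formulas in \eqref{eq:known} as limits (Theorem~\ref{thm:main}).
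The objective may be nonconvex and nonsmooth, with a continuum of minimizers.
Section~\ref{sec:local} extends the result to local minimizers found by gradient descent (Theorem~\ref{thm:local}).

\item \textbf{Strict improvement without nonstationarity.}
Section~\ref{sec:every} lets the student have its own penalty and removes the hypothesis $R'(\lambda)\ne0$.
Almost surely, for all $\lambda$ at once, some student with $\xi\in(0,1)$ beats the teacher.
Theorem~\ref{thm:linear} proves this for linear probes and Theorem~\ref{thm:every} for analytic networks.

\item \textbf{Generation error and limits of the theory.}
Section~\ref{sec:generation} proves a sign rule for the Wasserstein error of the sampler itself, where \cite{roy} improves an upper bound on it.
Section~\ref{sec:examples} shows that the line through the pure-distilled network, used for neural models in \cite{roy}, can give the wrong sign or no gain.
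It also shows that Theorem~\ref{thm:main} cannot hold for every dataset.
\end{enumerate}

\subsection{Related work}

\textbf{Self-distillation and optimal mixing.}
The formulas \eqref{eq:known} originate with Dang, Patil and Rinaldo \cite{dang1}, who also treat generalized and kernel ridge regression.
These estimators are all linear in the targets.
For kernel ridge regression, repeated SD acts as a change of regularization \cite{mobahi}, and with a fixed coefficient $\xi\in(0,1)$ it converges to the fit at $\lambda/(1-\xi)$ \cite{borup}.
Proposition~\ref{prop:tangent} is a one-round nonlinear counterpart of that fact.
We know of no earlier sign rule for networks trained end to end.

\textbf{Improving a tuned teacher.}
For ridge regression, SD is known to beat the tuned teacher under a curvature condition \cite{das,dang1}, on specially aligned instances \cite{pareek}, and asymptotically under spiked covariance \cite{lecoiu}.
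The last work already varies the penalty between rounds.
Closest to Section~\ref{sec:every} is \cite{dang2}, which studies ridge students trained on fresh covariates in proportional asymptotics.
It bounds the number of unhelpful student penalties by counting the roots of a polynomial, as we do, and it leaves a finite set of degenerate teacher penalties.
In our same-design, finite-sample setting we show that the corresponding set is almost surely empty, for networks as well as for ridge.

\textbf{Extrapolation in generative models.}
Autoguidance \cite{karras}, Neon \cite{neon} and SWIFT \cite{swift} extrapolate predictions, parameters or targets away from a weaker model.
The last two come with their own analyses of when this helps.
Here the reference model is the teacher itself, and no assumption is made on the direction of its error.

\textbf{Generic behavior of penalized estimators.}
For convex problems, the invariance above is the classical resolvent identity \cite{crandall}.
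Almost-everywhere differentiability of least squares fits is used to compute degrees of freedom in \cite{hansen,vaiter}, and \cite{vaiter} obtains it from o-minimality.
See \cite{dil} for generic behavior in semialgebraic optimization.
Our use of a random center adapts the fact that a generic squared distance is a Morse function \cite{milnor}, and one of our dimension counts follows the identifiability argument of Sontag \cite{sontag}.

\section{Rectified flow with nonlinear models}
\label{sec:setup}

Let $(X_0,X_1)\sim\pi$ be a coupling of $\rho_0$ and $\rho_1$ on $\R^d$ with finite second moments.
Let $T$ be independent and uniform on $[0,1]$, and write $z=(t,x)$ and $Z=(T,X_T)$.
The training data are $N$ independent copies $(Z_i,u_i)$ of $(Z,u)$, and $U\in\R^{N\times d}$ has rows $u_i^\top$.
The integrated RF risk of a field $v$ is
\[
\cR(v)=\E\norm{u-v(Z)}^2,
\]
with everything used in training held fixed.
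Let $\cH$ be the space of fields that are square integrable under the law of $Z$.

Consider fields $v_\theta$ indexed by $\theta\in\R^q$, a parameter set $\Theta\subset\R^q$, and a penalty $\Omega$.
Let $F(\theta)\in\R^{N\times d}$ have rows $v_\theta(Z_i)^\top$.
Equip $\R^{N\times d}$ with $\inner{A}{B}_N=\operatorname{tr}(A^\top B)/N$.
For targets $Y$ and a penalty level $\mu>0$, the training objective is
\begin{equation}
\label{eq:objective}
\cL(\theta;Y,\mu)=\norm{Y-F(\theta)}_N^2+\mu\,\Omega(\theta).
\end{equation}

\begin{assumption}
\label{ass:basic}
The set $\Theta$ is nonempty and closed.
The penalty $\Omega:\R^q\to[0,\infty)$ is locally Lipschitz with bounded sublevel sets.
Each $v_\theta$ belongs to $\cH$.
For each compact $C\subset\R^q$ there is a finite function $\kappa_C$ with $\E\kappa_C(Z)^2<\infty$ such that $\norm{v_\theta(z)-v_{\theta'}(z)}\le\kappa_C(z)\norm{\theta-\theta'}$ for all $z$ and all $\theta,\theta'\in C$.
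\end{assumption}

The minimizers of \eqref{eq:objective} over $\Theta$ then form a nonempty compact set.
We let $\hth(Y,\mu)$ be its lexicographically smallest element.
The teacher is
\[
\theta_\lambda=\hth(U,\lambda),\qquad v_\lambda=v_{\theta_\lambda},\qquad R(\lambda)=\cR(v_\lambda).
\]

Call a set or map \emph{tame} if it is definable in a fixed o-minimal expansion of the real field \cite{vdd}.
By \cite{speissegger}, one such structure contains polynomials, division, square roots, $\max$, $\exp$, $\log$, the error function, and sines and cosines on bounded intervals.
It also contains all their compositions.

\begin{assumption}
\label{ass:tame}
The map $(\theta,z)\mapsto v_\theta(z)$, the penalty $\Omega$ and the set $\Theta$ are tame.
The coupling $\pi$ has a Lebesgue density.
\end{assumption}

With weight decay, both assumptions allow networks built from affine and convolutional layers, ReLU, GELU, SiLU, softmax attention, fixed sinusoidal time embeddings, and per-sample normalization with a positive stabilizing constant.
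For these networks $\kappa_C$ grows polynomially, so it suffices that $\pi$ have a density and all moments.
Gaussian noise paired independently with dequantized images is an example.

The map $(x_0,x_1)\mapsto((1-t)x_0+tx_1,\,x_1-x_0)$ has determinant one.
Hence a density for $\pi$ gives a density for $(Z,u)$.
This is the only way in which we use it.

\section{Optimal self-distillation}
\label{sec:sd}

Let $r=U-F(\theta_\lambda)$ be the teacher's residual.
The mixed targets are
\[
U^{(\xi)}=(1-\xi)U+\xi F(\theta_\lambda)=U-\xi r .
\]
The student with penalty $\mu$ is $\hth(U^{(\xi)},\mu)$, and we denote its risk by $R_{\sd}(\lambda,\xi;\mu)$.
When $\mu=\lambda$, we write $\theta_{\sd,\lambda,\xi}$, $v_{\sd,\lambda,\xi}$ and $R_{\sd}(\lambda,\xi)$ for its parameters, field and risk.

The student is no longer affine in $\xi$.
In place of that property we use the following identity, obtained by expanding the square.
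For all $p,Y\in\R^{N\times d}$ and $s>0$,
\begin{equation}
\label{eq:key}
\cL\big(\theta;\,p+s(Y-p),\,s\mu\big)
=s\,\cL(\theta;Y,\mu)+(1-s)\norm{F(\theta)-p}_N^2-s(1-s)\norm{Y-p}_N^2 .
\end{equation}
Taking $p=F(\theta_\lambda)$ shows that the teacher minimizes the student's objective whenever $0<\mu\le\lambda$ and $\xi=1-\mu/\lambda$.

\subsection{Oracle mixing at the teacher's penalty}
\label{sec:same}

Call $\lambda$ \emph{regular} if $Y\mapsto\hth(Y,\lambda)$ is Lipschitz near $U$ and $Y\mapsto v_{\hth(Y,\lambda)}\in\cH$ is Fr\'echet differentiable at $U$.
For a linear probe with a ridge penalty, both maps are linear, so every $\lambda$ is regular.

\begin{proposition}[Generic regularity]
\label{prop:generic}
Under Assumptions~\ref{ass:basic} and~\ref{ass:tame}, each fixed $\lambda>0$ is almost surely regular.
Moreover, almost surely all but finitely many $\lambda>0$ are regular.
\end{proposition}

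\begin{proposition}[Tangent path]
\label{prop:tangent}
Under Assumption~\ref{ass:basic}, let $\lambda$ be regular.
Then, as $\xi\to0$,
\begin{equation}
\label{eq:shadow}
\norm{\theta_{\sd,\lambda,\xi}-\theta_{\lambda/(1-\xi)}}=O(\xi^2).
\end{equation}
Both of the following derivatives exist in $\cH$, and
\begin{equation}
\label{eq:tangent}
\partial_\xi v_{\sd,\lambda,\xi}\big|_{\xi=0}=\lambda\,\partial_\lambda v_\lambda .
\end{equation}
\end{proposition}

To follow this tangent over a long distance, train one student with a small coefficient $\varepsilon\ne0$ and extrapolate its predictions.
Define
\begin{equation}
\label{eq:probe}
v^{\varepsilon,\xi}=v_\lambda+\frac{\xi}{\varepsilon}\,(v_{\sd,\lambda,\varepsilon}-v_\lambda),
\qquad
D(\lambda)=\lambda^2\norm{\partial_\lambda v_\lambda}_{\cH}^2 .
\end{equation}

\begin{theorem}[Optimal self-distillation for nonlinear RF]
\label{thm:main}
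Under Assumption~\ref{ass:basic}, the following statements hold at every regular $\lambda$.
If Assumption~\ref{ass:tame} also holds, they therefore hold almost surely at any fixed $\lambda$, and almost surely at all but finitely many $\lambda$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The derivative $R'(\lambda)$ exists, and
\[
R_{\sd}(\lambda,\xi)=R(\lambda)+\xi\lambda R'(\lambda)+o(\xi).
\]
If $R'(\lambda)\ne0$, then $D(\lambda)>0$, and for all sufficiently small $\xi\ne0$,
\[
R_{\sd}(\lambda,\xi)<R(\lambda)\quad\Longleftrightarrow\quad\sign(\xi)=-\sign(R'(\lambda)).
\]
\item Suppose $D(\lambda)>0$.
For small $\varepsilon\ne0$, the function $\xi\mapsto\cR(v^{\varepsilon,\xi})$ is a strictly convex quadratic.
Its minimizer $\xi^\star_\varepsilon$ satisfies
\[
\lim_{\varepsilon\to0}\xi_\varepsilon^\star=-\frac{\lambda R'(\lambda)}{2D(\lambda)},
\qquad
\lim_{\varepsilon\to0}\cR(v^{\varepsilon,\xi^\star_\varepsilon})=R(\lambda)-\frac{\lambda^2R'(\lambda)^2}{4D(\lambda)} .
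\]
\end{enumerate}
\end{theorem}

For a linear probe with a ridge penalty, $v^{\varepsilon,\xi}=v_{\sd,\lambda,\xi}$ for every $\varepsilon$, and $D(\lambda)$ is the quantity in \eqref{eq:known}.
Part (b) then reduces to \eqref{eq:known}.
For a network, part (a) concerns a single retrained student with the teacher's architecture, and part (b) combines two networks.
Once $v_{\sd,\lambda,\varepsilon}$ is trained, $\xi^\star_\varepsilon$ can be estimated by one-dimensional least squares on validation data.

\subsection{Improving every teacher}
\label{sec:every}

When $R'(\lambda)=0$, formula \eqref{eq:known} shows that a ridge student with $\mu=\lambda$ cannot help.
We therefore let $\mu$ differ from $\lambda$.

Consider first the linear probe $v_W(z)=W^\top\phi(z)$ with $\Omega(W)=\norm{W}_F^2$, where $\phi$ is any feature map with $\E\norm{\phi(Z)}^2<\infty$.
Let $\Phi$ have rows $\phi(Z_i)^\top$, and let $W_\lambda$ be the teacher's coefficient matrix.
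Put
\[
\hS=\Phi^\top\Phi/N,\qquad \Sigma=\E[\phi(Z)\phi(Z)^\top],\qquad B=\E[\phi(Z)u^\top],\qquad M_\mu=(\hS+\mu I)^{-1}W_\lambda .
\]

\begin{theorem}[Every linear teacher can be improved]
\label{thm:linear}
Suppose $\pi$ has a density, and let $k$ be the number of distinct nonzero eigenvalues of $\hS$.
Almost surely on the event $\{k\ge2\}$, for every $\lambda>0$ and all but at most $k-1$ values of $\mu>0$,
\[
R(\lambda)-\min_{\xi\in\R}R_{\sd}(\lambda,\xi;\mu)
=\frac{\inner{\Sigma W_\lambda-B}{M_\mu}_F^2}{\inner{\Sigma M_\mu}{M_\mu}_F}>0 .
\]
For each such $\mu<\lambda$, some $\xi\in(0,1)$ gives a strict improvement.
If $k\le1$, no pair $(\mu,\xi)$ improves a teacher with $R'(\lambda)=0$.
\end{theorem}

For networks, we use weight decay toward a random center $\theta_0$.
This includes regularization toward a random initialization.
The law of $\theta_0$ may also be concentrated arbitrarily close to the origin.

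\begin{theorem}[Every network teacher can be improved]
\label{thm:every}
Let $v_\theta(z)=W^\top\phi_\omega(z)+b$, where all of $\theta=(\omega,W,b)\in\Theta=\R^q$ is trained.
Let $\Omega(\theta)=\norm{\theta-\theta_0}^2$, where $\theta_0$ has a density and is independent of the data.
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:tame} hold, and that
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $(\omega,z)\mapsto\phi_\omega(z)$ is real analytic, and $\phi_\omega$ is nonconstant for at least one $\omega$;
\item $\theta\mapsto\cR(v_\theta)$ is $C^2$;
\item $d\ge2$ and $N>q$.
\end{enumerate}
Then, almost surely, for every $\lambda>0$ and all but at most $q-1$ values of $\mu\in(0,\lambda)$, there is $\xi\in(0,1)$ with
\[
R_{\sd}(\lambda,\xi;\mu)<R(\lambda).
\]
On the same event, the teacher may be any local minimizer of $\cL(\cdot\,;U,\lambda)$.
The student is then the limit of gradient descent started at that teacher with a small enough step size.
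\end{theorem}

Condition (i) allows GELU, SiLU, attention and normalization layers.
For these, (ii) holds when $\pi$ has all moments.
There is no exceptional set of teacher penalties, and the teacher's Hessian may be singular.

In both theorems $\lambda$ may depend on the data and on the population risk.
If $R$ attains its minimum at some $\lambda^\star>0$, one round of SD therefore beats the entire regularization path.
The theorems also show that negative mixing can be avoided by lowering the student's penalty.

\subsection{Local minimizers and gradient descent}
\label{sec:local}

We now extend Theorem~\ref{thm:main} to training that finds only a local minimizer.
Call a nonempty compact set $\cK$ an \emph{isolated solution} if it is the set of minimizers of $\cL(\cdot\,;U,\lambda)$ over some open set $\cO\supset\cK$, and all its points compute the same field.
Every strict local minimizer qualifies, whatever its Hessian.
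So does an isolated compact orbit of local minimizers under the symmetries of a network.
Stationarity is meant in Clarke's sense.

\begin{theorem}[Self-distillation under local training]
\label{thm:local}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:tame} hold with $\Theta=\R^q$, and fix $\lambda>0$.
Almost surely, every isolated solution $\cK$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item There is a neighborhood $\cV$ of $\cK$ such that, for $(Y,\mu)$ near $(U,\lambda)$, the objective $\cL(\cdot\,;Y,\mu)$ has stationary points in $\cV$, and they all compute one field $v_{Y,\mu}$.
The conclusions of Theorem~\ref{thm:main} hold with $v_{Y,\mu}$ in place of $v_{\hth(Y,\mu)}$.
\item Let $F$ and $\Omega$ be $C^2$, and let $h>0$ satisfy $h\norm{\nabla^2\cL(\cdot\,;U,\lambda)}<1$ on $\cK$.
Suppose gradient descent on $\cL(\cdot\,;U,\lambda)$ with step size $h$ approaches $\cK$ from some initialization.
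For $(Y,\mu)$ near $(U,\lambda)$, run it on $\cL(\cdot\,;Y,\mu)$ with the same step size and initialization.
Then the iterates are bounded, and each limit point computes $v_{Y,\mu}$.
\end{enumerate}
\end{theorem}

Part (b) covers both a student warm-started at the teacher and a student retrained from the teacher's original initialization.

\section{Generative consequences}
\label{sec:generation}

Because \eqref{eq:shadow} compares parameters, it applies to any criterion that is locally Lipschitz in $\theta$.
Let $\widehat\rho_\theta$ be the law at time one of the solution of $\dot x_t=v_\theta(t,x_t)$ with $x_0\sim\rho_0$.
Alternatively, let it be the output law of the Euler scheme with a fixed number $K$ of equal steps.
Define
\[
\cG(\lambda)=\mathcal W_2(\widehat\rho_{\theta_\lambda},\rho_1),\qquad
\cG_{\sd}(\lambda,\xi)=\mathcal W_2(\widehat\rho_{\theta_{\sd,\lambda,\xi}},\rho_1).
\]

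\begin{proposition}[Generation error improvement]
\label{prop:w2}
Under Assumption~\ref{ass:basic}, let $\lambda$ be regular.
Suppose there is a constant $A$ such that, for $\theta,\theta'$ near $\theta_\lambda$ and all $t,x,x'$,
\[
\norm{v_\theta(t,0)}\le A,\qquad
\norm{v_\theta(t,x)-v_{\theta'}(t,x')}\le A\norm{x-x'}+A(1+\norm{x})\norm{\theta-\theta'} .
\]
Then, for either sampler,
\[
\cG_{\sd}(\lambda,\xi)=\cG\big(\lambda/(1-\xi)\big)+O(\xi^2).
\]
If $\cG'(\lambda)$ exists and is nonzero, every small $\xi$ of the opposite sign gives $\cG_{\sd}(\lambda,\xi)<\cG(\lambda)$.
\end{proposition}

The signs of $\cG'$ and $R'$ need not agree, so $\xi$ should be tuned on the criterion of interest.

\section{Examples}
\label{sec:examples}

In both examples, $X_0\sim\mathcal N(0,I_2)$ and $X_1\sim\mathcal N(m,I_2)$ are independent, and the teacher's penalty is $\lambda=1$.
The field is a constant vector $\beta$, so its risk is $\norm{\beta-m}^2+4$.
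The fit depends on the data only through the mean $\bar u$ of the $u_i$.

\paragraph{Pure distillation can point the wrong way.}
Take the two-layer model $\beta=(a_1b_1,a_2b_2)$ with $\Omega=\norm{a}^2+\norm{b}^2$, and let $m=(0,7/2)$.
The smallest penalty that represents $\beta$ is $2\norm{\beta}_1$, so training soft-thresholds the mean target at level $\lambda$.
If $\bar u_1>2$ and $1<\bar u_2<2$, the teacher is $\beta=\bar u-(1,1)$ and the pure-distilled student is $(\beta_1-1,0)$.
The line through them is \eqref{eq:probe} with $\varepsilon=1$, and
\[
R'(1)=7-2\beta_1-2\beta_2,\qquad
\xi_1^\star=\frac{\beta_1-\beta_2(7/2-\beta_2)}{1+\beta_2^2}.
\]
At $\beta=(2,1/2)$ we get $R'(1)=2$ and $\xi_1^\star=2/5$.
Both remain positive nearby, so the sign rule fails on this line with positive probability.
At $\beta=(3/2,1/2)$ we get $R'(1)=3$ and $\xi^\star_1=0$, so no point of the line improves the teacher.
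In contrast, the retrained student there is $\beta-\xi(1,1)$ for all $\xi<1/2$.
It gains $9/8$ at $\xi=-3/4$, in agreement with Theorem~\ref{thm:main} for $D(1)=2$.

\paragraph{Nonstationarity alone is not enough.}
Take $\beta=\theta\in\R\times\{-1,1\}$, $\Omega=\norm{\theta}^2$, $m=(2,-1)$ and $\bar u=(2,0)$.
The teacher path $(2/(1+\lambda),-1)$ is smooth, with $R(1)=5$ and $R'(1)=1$.
The student's mean target is $(2-\xi,-\xi)$.
For $\xi>0$, its risk is $(1+\xi/2)^2+4>5$.
For $\xi<0$, its second coordinate jumps to $1$, so its risk is at least $8$.
No coefficient improves the teacher, and so regularity cannot be dropped from Theorem~\ref{thm:main}.

\section{Discussion}

At the teacher's penalty, SD follows the regularization path to first order, for networks just as for linear probes.
This accounts for the sign rule.
With a smaller student penalty, SD moves in directions that retuning cannot reach, and under the hypotheses of Section~\ref{sec:every} these almost surely include a direction of descent.

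Like \eqref{eq:known}, our results are oracle statements about the risk conditional on the training data.
They give no uniform lower bound on the gain, which may vanish asymptotically in models where tuned ridge is optimal \cite{lecoiu}.
For a single retrained network, the sign rule is local in $\xi$.
We have not run experiments.

Several cases remain open.
Theorem~\ref{thm:main} allows ReLU networks, overparameterization and weight decay centered exactly at zero, but we have not proved Theorem~\ref{thm:every} in those cases.
Our arguments also assume training to convergence at fixed interpolants, so they do not address early stopping or Reflow.

\begin{thebibliography}{99}
\small
\bibitem{albergo} M.~Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
\bibitem{neon} S.~Alemohammad, Z.~Wang, and R.~Baraniuk. Neon: Negative extrapolation from self-training improves image generation. arXiv:2510.03597, 2025.
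\bibitem{bdls} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18:556--572, 2007.
\bibitem{borup} K.~Borup and L.~N. Andersen. Even your teacher needs guidance: Ground-truth targets dampen regularization imposed by self-distillation. \emph{NeurIPS}, 2021.
\bibitem{crandall} M.~Crandall and T.~Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. \emph{Amer. J. Math.}, 93:265--298, 1971.
\bibitem{dang1} H.~Dang, P.~Patil, and A.~Rinaldo. Optimal unconstrained self-distillation in ridge regression: Strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565, 2026.
\bibitem{dang2} H.~Dang, P.~Patil, and A.~Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026.
\bibitem{das} R.~Das and S.~Sanghavi. Understanding self-distillation in the presence of label noise. \emph{ICML}, 2023.
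\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{dil} D.~Drusvyatskiy, A.~Ioffe, and A.~Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26:513--534, 2016.
\bibitem{hansen} N.~R. Hansen and A.~Sokol. Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997, 2014.
\bibitem{swift} Y.~He et al. SWIFT: Self-guided weak-to-strong diffusion models via target extrapolation. arXiv:2610.25844, 2026.
\bibitem{karras} T.~Karras et al. Guiding a diffusion model with a bad version of itself. \emph{NeurIPS}, 2024.
\bibitem{lecoiu} R.~Lecoiu, D.~Mukherjee, and P.~Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
\bibitem{lipman} Y.~Lipman, R.~Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
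\bibitem{liu} X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
\bibitem{milnor} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{mobahi} H.~Mobahi, M.~Farajtabar, and P.~Bartlett. Self-distillation amplifies regularization in Hilbert space. \emph{NeurIPS}, 2020.
\bibitem{pareek} D.~Pareek, S.~Du, and S.~Oh. Understanding the gains from repeated self-distillation. \emph{NeurIPS}, 2024.
\bibitem{roy} S.~Roy, D.~Mukherjee, and P.~Patil. Optimal self-distillation for rectified flow via linear probing. arXiv:2607.14947, 2026.
\bibitem{shumailov} I.~Shumailov et al. AI models collapse when trained on recursively generated data. \emph{Nature}, 631:755--759, 2024.
\bibitem{sontag} E.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12:553--583, 2002.
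\bibitem{speissegger} P.~Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.}, 508:189--211, 1999.
\bibitem{vaiter} S.~Vaiter, C.~Deledalle, J.~Fadili, G.~Peyr\'e, and C.~Dossal. The degrees of freedom of partly smooth regularizers. arXiv:1404.5557, 2014.
\end{thebibliography}

\clearpage
\appendix
\begin{center}
\Large\bf Supplement
\end{center}

Appendix~\ref{app:sd} proves the results on self-distillation, and Appendix~\ref{app:gen} proves the result on generation error.

\section{Proofs for Section~\ref{sec:sd}}
\label{app:sd}

\subsection{Facts about tame sets}

We use the following standard results.
Facts (T1)--(T4) are in \cite{vdd}, and (T5) is the nonsmooth Morse--Sard theorem of \cite{bdls}.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item Semialgebraic sets are tame.
A set defined by a first-order formula in tame sets and maps is tame.
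\item A tame set is a finite union of tame $C^1$ manifolds, called cells.
A tame map is $C^1$ on each cell of some such partition of its domain.
Hence a tame set is null if and only if it has empty interior, its boundary is null, and a null tame subset of $\R$ is finite.
A tame map on $\R^n$ is $C^1$ off a closed null set.
\item Tame maps do not increase dimension.
If all fibers of a tame surjection have dimension $j$, the dimension of its domain is $j$ plus that of its image.
\item A tame family of nonempty sets has a tame selection.
\item A tame locally Lipschitz function on $\R^q$ takes finitely many values at its Clarke stationary points.
\end{enumerate}
Here ``null'' refers to Lebesgue measure.
All exceptional sets below are contained in projections of Borel sets that we show to be null.
Such projections are Lebesgue measurable, so Fubini's theorem applies.
Since $(Z,u)$ has a density, it suffices to exclude a null set of $U$ for almost every choice of the inputs $Z_1,\dots,Z_N$.

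\subsection{Proof of Proposition~\ref{prop:generic}}

Fix the inputs.
By (T1), $\hth$ is tame.
Call $(Y,\mu)$ \emph{good} if
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\hth(\cdot,\mu)$ is $C^1$ near $Y$, and
\item the set of $z$ for which $Y'\mapsto v_{\hth(Y',\mu)}(z)$ is not differentiable at $Y$ has empty interior.
\end{enumerate}
Both conditions are first order, so the good set is tame.

Fix $\mu$.
By (T2), condition (i) holds for almost every $Y$.
For each $z$, the map in (ii) is tame and hence differentiable at almost every $Y$.
By Fubini's theorem, for almost every $Y$ the set in (ii) is null, so (ii) holds.
Thus $(Y,\mu)$ is good for almost every $Y$.
Applying Fubini's theorem again, for almost every $Y$ the set of $\mu$ with $(Y,\mu)$ not good is null.
This set is tame, so it is finite.

It remains to show that $\lambda$ is regular when $(U,\lambda)$ is good.
By (i), near $U$ the map $\hth(\cdot,\lambda)$ is $L$-Lipschitz for some $L$ and takes values in a compact set $C$.
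By (ii) and (T2), the map $Y\mapsto v_{\hth(Y,\lambda)}(z)$ has a derivative $\mathcal A(z)$ at $U$ for almost every $z$.
Since $Z$ has a density, this holds at $Z$ almost surely.
We have $\norm{\mathcal A(z)}\le L\kappa_C(z)$ and
\[
\frac{\norm{v_{\hth(Y,\lambda)}(z)-v_\lambda(z)-\mathcal A(z)(Y-U)}}{\norm{Y-U}_N}\le2L\kappa_C(z).
\]
Dominated convergence gives Fr\'echet differentiability in $\cH$.
\qed

\subsection{Proof of Proposition~\ref{prop:tangent}}

Write $p(Y)=F(\hth(Y,\lambda))$.
Choose $\rho,L>0$ such that $\hth(\cdot,\lambda)$ and $p$ are $L$-Lipschitz on $\norm{Y-U}_N\le2\rho$.
Identity \eqref{eq:key} preserves a minimizer when $s\le1$.
We first show that this extends slightly beyond $s=1$, although the objective is not convex.

\begin{lemma}
\label{lem:transport}
If $\lambda$ is regular, there is $s_1>1$ such that, for $\norm{Y-U}_N\le\rho$ and $0<s<s_1$,
\[
\hth\big(p(Y)+s\{Y-p(Y)\},\,s\lambda\big)=\hth(Y,\lambda).
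\]
\end{lemma}

\begin{proof}
Fix such a $Y$ and let $V(Y)=\min_\Theta\cL(\cdot\,;Y,\lambda)$.
For $\theta\in\Theta$, put $Q=\cL(\theta;Y,\lambda)-V(Y)$ and $\Delta=F(\theta)-p(Y)$.
We claim that
\begin{equation}
\label{eq:growth}
Q\ge c\norm{\Delta}_N^2
\end{equation}
for some $c\in(0,1/2]$ that does not depend on $Y$ or $\theta$.

Since $\Omega\ge0$, we have $Q\ge(\norm{\Delta}_N-\norm{Y-p(Y)}_N)^2-V(Y)$.
Both $p$ and $V$ are bounded on the ball.
So there is $M>0$ such that $Q\ge\norm{\Delta}_N^2/2$ whenever $\norm{\Delta}_N\ge M$.

Now let $\norm{E}_N\le\rho$.
Replacing $Y$ by $Y+E$ changes the objective by $-2\inner{E}{F(\theta)}_N$ plus a constant.
Optimality of $\hth(Y+E,\lambda)$ therefore gives
\[
\cL(\theta;Y,\lambda)-2\inner{E}{F(\theta)}_N\ge V(Y)-2\inner{E}{p(Y+E)}_N .
\]
Hence $Q\ge2\inner{E}{\Delta}_N-2L\norm{E}_N^2$.
Put $c=\min\{1/2,\,1/(2L),\,\rho/M\}$.
When $\norm{\Delta}_N\le M$, the choice $E=c\Delta$ is admissible and proves \eqref{eq:growth}.

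By \eqref{eq:key}, the objective on the left of the lemma equals $sQ+(1-s)\norm{\Delta}_N^2$ up to a constant.
By \eqref{eq:growth}, this expression vanishes when $Q=0$.
It is at least $sQ$ when $s\le1$, and at least $\{s-(s-1)/c\}Q$ when $s>1$.
For $s<s_1:=1/(1-c)$, it is therefore positive when $Q>0$.
The two objectives have the same minimizers, so the same one is selected.
\end{proof}

For small $|\xi|$, consider the map $Y\mapsto(1-\xi)U+\xi p(Y)$ on the ball $\norm{Y-U}_N\le2|\xi|\norm{r}_N$.
Its image lies within distance $|\xi|(\norm r_N+2L|\xi|\norm r_N)$ of $U$.
So for $|\xi|\le1/(2L)$ it is a contraction of this ball into itself.
Let $Y_\xi$ be its fixed point.
Then
\begin{equation}
\label{eq:fixed}
\norm{Y_\xi-U^{(\xi)}}_N=|\xi|\,\norm{p(Y_\xi)-p(U)}_N\le2L\norm{r}_N\,\xi^2 .
\end{equation}
With $s=1/(1-\xi)$, the fixed point equation reads $U=p(Y_\xi)+s\{Y_\xi-p(Y_\xi)\}$.
Lemma~\ref{lem:transport} gives $\theta_{\lambda/(1-\xi)}=\hth(Y_\xi,\lambda)$.
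Since $\theta_{\sd,\lambda,\xi}=\hth(U^{(\xi)},\lambda)$, we obtain \eqref{eq:shadow} with constant $2L^2\norm r_N$.

Let $\mathcal A$ be the derivative of $Y\mapsto v_{\hth(Y,\lambda)}$ at $U$.
By \eqref{eq:fixed}, both $U^{(\xi)}$ and $Y_\xi$ equal $U-\xi r+O(\xi^2)$.
Hence both $v_{\sd,\lambda,\xi}$ and $v_{\lambda/(1-\xi)}$ equal $v_\lambda-\xi\mathcal Ar+o(\xi)$ in $\cH$.
The map $\xi\mapsto\lambda/(1-\xi)$ is a local diffeomorphism with derivative $\lambda$ at zero.
Thus $\partial_\lambda v_\lambda$ exists, and both sides of \eqref{eq:tangent} equal $-\mathcal Ar$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $g\in\cH$,
\begin{equation}
\label{eq:quadratic}
\cR(v_\lambda+g)=R(\lambda)-2\E\inner{u-v_\lambda(Z)}{g(Z)}+\norm{g}_\cH^2 .
\end{equation}
Put $g_0=\lambda\partial_\lambda v_\lambda$, so that $D(\lambda)=\norm{g_0}_\cH^2$.
By Proposition~\ref{prop:tangent} and \eqref{eq:quadratic}, $R$ is differentiable at $\lambda$, with
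\[
\lambda R'(\lambda)=-2\E\inner{u-v_\lambda(Z)}{g_0(Z)} .
\]
In particular, $R'(\lambda)\ne0$ forces $D(\lambda)>0$.
Substituting $g=v_{\sd,\lambda,\xi}-v_\lambda=\xi g_0+o(\xi)$ in \eqref{eq:quadratic} proves (a).

For (b), put $g_\varepsilon=(v_{\sd,\lambda,\varepsilon}-v_\lambda)/\varepsilon$.
Then
\[
\cR(v^{\varepsilon,\xi})=R(\lambda)-2\xi A_\varepsilon+\xi^2D_\varepsilon,\qquad
A_\varepsilon=\E\inner{u-v_\lambda(Z)}{g_\varepsilon(Z)},\quad D_\varepsilon=\norm{g_\varepsilon}_\cH^2 .
\]
Since $g_\varepsilon\to g_0$ in $\cH$, we have $A_\varepsilon\to-\lambda R'(\lambda)/2$ and $D_\varepsilon\to D(\lambda)>0$.
The minimizer is $A_\varepsilon/D_\varepsilon$ and the gain is $A_\varepsilon^2/D_\varepsilon$.
These have the stated limits.
\qed

\subsection{Proof of Theorem~\ref{thm:linear}}

\paragraph{The gain.}
Since $\Phi^\top U/N=(\hS+\lambda I)W_\lambda$, the student's coefficient matrix is
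\[
(\hS+\mu I)^{-1}\{\hS+(1-\xi)\lambda I\}W_\lambda=W_\lambda+\tau M_\mu,\qquad \tau=(1-\xi)\lambda-\mu .
\]
Its risk is
\begin{equation}
\label{eq:ridge-risk}
R(\lambda)+2\tau\inner{\Sigma W_\lambda-B}{M_\mu}_F+\tau^2\inner{\Sigma M_\mu}{M_\mu}_F .
\end{equation}
If the linear coefficient is nonzero, the quadratic coefficient is positive, because risks are nonnegative.
Minimizing over $\tau$ then gives the stated gain.
Any small $\tau$ of the right sign also gives a strict improvement.
When $\mu<\lambda$, this corresponds to $\xi$ near $1-\mu/\lambda\in(0,1)$.

Let $\sigma_1,\dots,\sigma_k$ be the distinct nonzero eigenvalues of $\hS$, with spectral projections $P_1,\dots,P_k$.
Let $\mathbb W$ be the space of coefficient matrices whose columns lie in $\range\hS$.
It contains $W_\lambda$.
For $W\in\mathbb W$, put $f_j(W)=\inner{\Sigma W-B}{P_jW}_F$.
Then
\[
\inner{\Sigma W_\lambda-B}{M_\mu}_F=\sum_{j=1}^k\frac{f_j(W_\lambda)}{\sigma_j+\mu}.
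\]
At $\mu=\lambda$, this sum is $-R'(\lambda)/2$.
If $k\le1$ and $R'(\lambda)=0$, it therefore vanishes for all $\mu$, and \eqref{eq:ridge-risk} proves the last claim of the theorem.
In general, the sum has at most $k-1$ positive zeros unless $W_\lambda$ belongs to
\[
\cS=\{W\in\mathbb W:f_1(W)=\dots=f_k(W)=0\}.
\]

\paragraph{The path avoids $\cS$.}
Suppose $k\ge2$, so that $n:=\dim\mathbb W\ge2$.
Almost surely every $\phi(Z_i)$ lies in $\range\Sigma$, and then $\Sigma$ is positive definite on $\range\hS$.
Fix such inputs.
The polynomial $f=\sum_jf_j=\inner{\Sigma W-B}{W}_F$ has a positive definite quadratic part on $\mathbb W$, and $f(0)=0$.
Its zero set is therefore a point or an ellipsoid, and it contains $\cS$.

We claim that $\dim\cS\le n-2$.
This is clear in the case of a point.
In the other case, choose affine coordinates $y$ in which $f$ is a positive multiple of $\norm y^2-1$.
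If the claim fails, $f_1$ vanishes on an open subset of the unit sphere.
The sphere is connected, so $f_1$ vanishes on all of it by analyticity.
Write $f_1=y^\top Ay+a^\top y+a_0$ with $A$ symmetric.
Comparing $y$ with $-y$ gives $a=0$, and then $A=-a_0I$.
Hence $f_1=\alpha f$ for a constant $\alpha$.
On matrices with $P_1W=W$ we have $f_1=f\not\equiv0$, so $\alpha=1$.
On matrices with $P_2W=W$ we have $f_1\equiv0$ and $f\not\equiv0$, so $\alpha=0$.
This contradiction proves the claim.

If $W_\lambda\in\cS$ for some $\lambda>0$, then $\Phi^\top U/N$ belongs to $\{(\hS+\lambda I)W:W\in\cS,\ \lambda>0\}$.
By (T3), this semialgebraic set has dimension at most $n-1$.
The linear map $U\mapsto\Phi^\top U/N$ is onto $\mathbb W$, so the corresponding targets $U$ form a null set.
\qed

\subsection{Proof of Theorem~\ref{thm:every}}

Put $n=Nd$.
Let $J=J(\theta)$ be the derivative of $F$, let $J^*$ be its adjoint for $\inner{\cdot}{\cdot}_N$, and put $G=J^*J$.
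Let $j_\theta(z)\in\R^{d\times q}$ be the Jacobian of $v_\theta(z)$ in $\theta$, and put $w=w(\theta)=\nabla_\theta\cR(v_\theta)$.
Then
\begin{equation}
\label{eq:Gw}
G=\frac1N\sum_{i=1}^Nj_\theta(Z_i)^\top j_\theta(Z_i),\qquad
w^\top e=-2\E\inner{u-v_\theta(Z)}{j_\theta(Z)e}\quad(e\in\R^q),
\end{equation}
where the second identity follows by dominated convergence.

If $\theta$ is a critical point of $\cL(\cdot\,;U,\lambda)$ and $y=\{U-F(\theta)\}/\lambda$, then
\begin{equation}
\label{eq:Psi}
(\theta_0,U)=\Psi(\theta,y,\lambda):=\big(\theta-J^*y,\ F(\theta)+\lambda y\big).
\end{equation}
For arbitrary $(\theta,y)$, define
\[
H_\mu=G+\mu\big\{I-\nabla_\theta^2\inner{y}{F(\theta)}_N\big\},\qquad
\chi(\mu;\theta,y)=w^\top\operatorname{adj}(H_\mu)J^*y,
\]
where $\operatorname{adj}$ is the adjugate.
At a critical point, the Hessian of $\cL(\cdot\,;U,\lambda)$ is $2H_\lambda$.
The function $\chi$ is a polynomial in $(\mu,y)$, of degree at most $q-1$ in $\mu$.

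\paragraph{Step 1: two degeneracies occur at no penalty.}
Fix the data.
We show that for almost every $\theta_0$, and for all $\lambda>0$,
\begin{enumerate}[label=(N\arabic*),leftmargin=3em]
\item two critical points with the same values of $F$ and $\Omega$ coincide;
\item at every critical point, $\ker H_\lambda\cap\ker J=\{0\}$.
\end{enumerate}
The set of $\theta_0$ for which a given one of these statements fails is tame.
Suppose it is not null.
By (T2) and (T4), the offending $\lambda$ and critical points can then be chosen as $C^1$ functions of $\theta_0$ on a nonempty open set.

For (N1), let $\theta\ne\theta'$ be the two points.
Their objective values are equal functions of $\theta_0$.
By criticality, the gradients of these functions are
\[
\Omega(\theta)\nabla\lambda+2\lambda(\theta_0-\theta)
\qquad\text{and}\qquad
\Omega(\theta')\nabla\lambda+2\lambda(\theta_0-\theta').
\]
Since $\Omega(\theta)=\Omega(\theta')$, we get $\theta=\theta'$, a contradiction.

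For (N2), fix a point of the open set and a nonzero $e\in\ker H_\lambda\cap\ker J$ there.
Differentiate the equation $J^*\{F(\theta)-U\}+\lambda(\theta-\theta_0)=0$ as $\theta_0$ moves in direction $e$.
Using $\theta-\theta_0=J^*y$, we obtain
\[
H_\lambda\dot\theta+\dot\lambda\,J^*y-\lambda e=0 .
\]
Taking the inner product with $e$ gives $\lambda\norm e^2=0$, a contradiction.

\paragraph{Step 2: reduction to $\chi\not\equiv0$.}
Assume (N1) and (N2).
Let the teacher $\theta$ be any local minimizer at any $\lambda$.
Take $\mu=s\lambda$ with $0<s<1$.
By \eqref{eq:key} with $p=F(\theta)$, the point $\theta$ is critical for the student's objective at $\xi=1-s$.
The Hessian there is twice
\[
H_\mu=sH_\lambda+(1-s)G .
\]
Both terms are positive semidefinite, so $H_\mu\succ0$ by (N2).
The implicit function theorem gives a $C^1$ branch $\theta(\xi)$ of nondegenerate local minimizers of the student's objective, with
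\[
\theta(1-s)=\theta,\qquad \theta'(1-s)=-\lambda H_\mu^{-1}J^*y .
\]
For $\xi$ near $1-s$, the objective is strongly convex on a fixed ball around $\theta$.
So gradient descent from $\theta$ with a small step size converges to $\theta(\xi)$.

Suppose now that $\theta$ is a global minimizer.
By \eqref{eq:key}, the student's global minimizers at $\xi=1-s$ are the teacher's global minimizers with fitted values $F(\theta)$.
They all have the same value of $\Omega$, so $\theta$ is the only one by (N1).
By coercivity, the global minimizers for nearby $\xi$ are close to $\theta$, and hence equal $\theta(\xi)$.

In either case, the student's risk equals the teacher's at $\xi=1-s\in(0,1)$.
Its derivative in $\xi$ at that point is
\[
-\lambda\,w^\top H_\mu^{-1}J^*y=-\lambda\,\chi(\mu;\theta,y)/\det H_\mu .
\]
The conclusion follows unless $\chi(\cdot\,;\theta,y)\equiv0$.
Define
\[
\mathcal B=\{(\theta,y):H_\mu\succ0\text{ for all small }\mu>0,\text{ and }\chi(\cdot\,;\theta,y)\equiv0\}.
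\]
This set depends on the inputs but not on $(\theta_0,U)$.
By \eqref{eq:Psi}, it remains to show that $\Psi(\mathcal B\times(0,\infty))$ is null in $\R^{q+n}$ for almost all inputs.

\paragraph{Step 3: three small sets of parameters.}
First, let $\cS_1=\{\theta:w=0\}$.
Vanishing of the gradient in $b$ means that $b=\E[u-W^\top\phi_\omega(Z)]$.
So $\cS_1$ lies in a $C^1$ manifold of dimension $q-d\le q-2$.

Second, let $\cS_2$ be the set of $\theta$ for which some unit vector $e$ has $Je=0$ but $j_\theta(\cdot)e\not\equiv0$.
For fixed $(\theta,e)$ with $j_\theta(\cdot)e\not\equiv0$, the zero set of this analytic function is tame and has empty interior in $\R^{d+1}$.
It therefore has dimension at most $d$.
Hence the tame set of offending tuples $(\theta,e,Z_1,\dots,Z_N)$ has dimension at most $2q-1+Nd$.
The inputs range over a set of dimension $N(d+1)$.
By (T3), for almost all inputs $\cS_2$ is empty or
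\[
\dim\cS_2\le2q-1-N\le q-2 .
\]
Outside $\cS_2$, equation \eqref{eq:Gw} shows that $w\perp\ker J$, that is, $w\in\range G$.

Third, let $\cS_3$ be the set of $\theta$ for which $w\ne0$ is an eigenvector of $G$.
We claim that $\cS_3$ is null for almost all inputs.
By analyticity, $\phi_\omega$ is nonconstant for almost every $\omega$.
By Fubini's theorem, it suffices to fix $\theta$ with $\phi_\omega$ nonconstant and $w\ne0$, and to show that $Gw\in\R w$ only for a null set of inputs.

The condition $Gw\in\R w$ is a system of analytic equations in the inputs.
If it held on a set of positive measure, it would hold for all inputs.
Taking all inputs equal to $z$ would give
\[
j_\theta(z)^\top j_\theta(z)w=\alpha(z)w\qquad\text{for all }z,
\]
for some scalars $\alpha(z)$.
The $b$-block of $j_\theta(z)$ is $I_d$.
So the $b$-block of this equation is $j_\theta(z)w=\alpha(z)w_b$, where $w_b$ is the $b$-block of $w$.
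By \eqref{eq:Gw} with $e=w$, the left side is nonzero on a nonempty open set of $z$.
On that set $\alpha(z)\ne0$ and $w_b\ne0$, and substitution gives $j_\theta(z)^\top w_b=w$.
The $W$-block of $j_\theta(z)^\top w_b$ is $\phi_\omega(z)w_b^\top$.
Thus $\phi_\omega$ is constant on an open set, and hence everywhere.
This contradiction proves the claim.

\paragraph{Step 4: the image of $\mathcal B$ is null.}
Fix inputs for which Step 3 holds.
The set $(\cS_1\cup\cS_2)\times\R^n\times(0,\infty)$ is covered by finitely many $C^1$ manifolds of dimension at most $q+n-1$.
Its image under the smooth map $\Psi$ is therefore null.

Let $(\theta,y)\in\mathcal B$ with $\theta\notin\cS_1\cup\cS_2$.
Put $\ell(\theta)=JG^+w$, where $G^+$ is the pseudoinverse.
Then $J^*\ell=w$, so $\ell\ne0$.
Write $H_\mu=G+\mu C$, and split all matrices along $\R^q=\range G\oplus\ker J$.
Since $H_\mu\succ0$, the block $C_{22}$ is positive definite.
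The component of $H_\mu^{-1}J^*y$ in $\range G$ is
\[
\big\{G_{11}+\mu(C_{11}-C_{12}C_{22}^{-1}C_{21})\big\}^{-1}J^*y ,
\]
where the term with $C_{22}$ is absent if $\ker J=\{0\}$.
As $\mu\downarrow0$, this tends to $G^+J^*y$.
Since $w\in\range G$ and $\chi(\cdot\,;\theta,y)\equiv0$, we obtain two equations:
\begin{equation}
\label{eq:two}
\inner{\ell(\theta)}{y}_N=0,\qquad\chi(1;\theta,y)=0 .
\end{equation}

If also $\theta\notin\cS_3$, the polynomial $\chi(1;\theta,\cdot)$ does not vanish identically on the hyperplane $\ell^\perp$.
Otherwise its linear part $y\mapsto\det(G+I)\inner{J(G+I)^{-1}w}{y}_N$ would vanish there, giving $J(G+I)^{-1}w\in\R\ell$.
Applying $J^*$ would give $G(G+I)^{-1}w\in\R w$.
The map $\sigma\mapsto\sigma/(\sigma+1)$ is injective on $[0,\infty)$, so $w$ would be an eigenvector of $G$.

By (T2), partition $\R^q$ into finitely many cells $\mathcal C$ on which $G$ has constant rank.
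On each cell $G^+$ is $C^1$, and so is $\ell$ by condition (ii).
Therefore
\[
\cM_{\mathcal C}=\{(\theta,y):\theta\in\mathcal C,\ \ell(\theta)\ne0,\ \inner{\ell(\theta)}{y}_N=0\}
\]
is a $C^1$ vector bundle of dimension $\dim\mathcal C+n-1$.
By \eqref{eq:two}, these bundles cover the remaining part of $\mathcal B$.

If $\dim\mathcal C<q$, then $\cM_{\mathcal C}\times(0,\infty)$ has dimension less than $q+n$, so its image is null.
If $\dim\mathcal C=q$, the remaining part of $\mathcal B$ is a null subset of $\cM_{\mathcal C}$.
Indeed, $\cS_3$ is null, and over each other $\theta$ the points in question lie in the zero set of a nonzero polynomial on $\ell^\perp$.
Its product with $(0,\infty)$ is thus a null subset of a $C^1$ manifold of dimension $q+n$.
A $C^1$ map into $\R^{q+n}$ sends such a set to a null set.
Since $(\theta_0,U)$ has a density given the inputs, the proof is complete.
\qed

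\subsection{Proof of Theorem~\ref{thm:local}}

\paragraph{The exceptional set.}
Let $\Theta'$ be a nonempty finite union of compact boxes with rational corners.
The model restricted to $\Theta'$ satisfies Assumptions~\ref{ass:basic} and~\ref{ass:tame}.
Denote its fit by $\hth'$, and put $V(Y)=\min_{\Theta'}\cL(\cdot\,;Y,\lambda)$.
Let $\mathcal I$ be the set of $Y$ for which all minimizers of $\cL(\cdot\,;Y,\lambda)$ over $\Theta'$ compute the same field.

Let $\gamma(Y)$ be the smallest positive value of $\cL(\theta;Y,\lambda)-V(Y)$ among points $\theta\in\Theta'$ that are stationary for the unrestricted objective.
Put $\gamma(Y)=1$ if there is no such value.
By (T5), $\gamma$ is well defined and positive.
Clarke stationarity is the first-order condition that all generalized directional derivatives are nonnegative.
Hence $\gamma$ and $\mathcal I$ are tame.

By Proposition~\ref{prop:generic} and (T2), the following hold almost surely: $\lambda$ is regular for the restricted model, $U$ is not on the boundary of $\mathcal I$, and $\gamma$ is continuous at $U$.
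There are countably many $\Theta'$, so we may assume this for all of them.

\paragraph{Part (a).}
Given $\cK$, choose $\Theta'\subset\cO$ with $\cK$ in its interior.
Then $\cK$ is the set of minimizers over $\Theta'$.
So $U\in\mathcal I$, and there is $\gamma_0>0$ such that $Y\in\mathcal I$ and $\gamma(Y)\ge\gamma_0$ for all $Y$ near $U$.

Let $\theta$ be close to $\cK$ and stationary for $\cL(\cdot\,;Y,\mu)$, with $(Y,\mu)$ close to $(U,\lambda)$.
Put
\[
Y'=F(\theta)+(\lambda/\mu)\{Y-F(\theta)\}.
\]
The function $\norm{F(\cdot)-F(\theta)}_N^2$ has Lipschitz constant $O(\delta)$ on the ball of radius $\delta$ around $\theta$.
Adding a multiple of it therefore does not affect stationarity at $\theta$.
By \eqref{eq:key}, $\theta$ is stationary for $\cL(\cdot\,;Y',\lambda)$.

If the neighborhoods are small enough, $Y'$ is close to $U$ and $\cL(\theta;Y',\lambda)-V(Y')<\gamma_0$, by uniform continuity on compact sets.
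By the definition of $\gamma$, the point $\theta$ then minimizes $\cL(\cdot\,;Y',\lambda)$ over $\Theta'$.
Since $Y'\in\mathcal I$, it computes the same field as $\hth'(Y',\lambda)$, and in particular has the same fitted values.
Lemma~\ref{lem:transport} for the restricted model, with $s=\mu/\lambda$, gives $\hth'(Y,\mu)=\hth'(Y',\lambda)$.
Thus
\[
v_\theta=v_{\hth'(Y,\mu)}=:v_{Y,\mu}.
\]
Such stationary points exist, because $\hth'(Y,\mu)$ approaches $\cK$ as $(Y,\mu)\to(U,\lambda)$ and so is interior to $\Theta'$.
Theorem~\ref{thm:main}, applied to the restricted model, completes (a).

\paragraph{Part (b).}
Let $\cK_\delta$ be the closed $\delta$-neighborhood of $\cK$.
Choose $\delta>0$ with $\cK_\delta\subset\cV\cap\cO$, and then $\eta>0$, so that for all $(Y,\mu)$ near $(U,\lambda)$,
\begin{align*}
h\norm{\nabla^2\cL(\cdot\,;Y,\mu)}&\le1&&\text{on }\cK_\delta,\\
h\norm{\nabla\cL(\cdot\,;Y,\mu)}&\le\delta/4&&\text{on }\cK,\\
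\cL(\cdot\,;Y,\mu)&>V(U)+\eta&&\text{on }\{\delta/4\le\operatorname{dist}(\cdot,\cK)\le\delta\}.
\end{align*}
This is possible by compactness and the definition of $\cK$.

A gradient step from a point within $\delta/4$ of $\cK$ has length at most $\delta/2$, so it stays in $\cK_\delta$.
It therefore lowers the objective by at least $h\norm{\nabla\cL}^2/2$.
It follows that the set
\[
\{\theta:\operatorname{dist}(\theta,\cK)<\delta/4,\ \cL(\theta;Y,\mu)<V(U)+\eta\}
\]
is invariant under the iteration.
For $(Y,\mu)=(U,\lambda)$, the iterates enter this set after finitely many steps.
By continuity of those steps, the same is true for nearby $(Y,\mu)$.
From then on the iterates stay in the set, and the gradients tend to zero.
Every limit point is a stationary point in $\cV$, so (a) applies.
\qed

\section{Proof for Section~\ref{sec:generation}}
\label{app:gen}

\subsection{Proof of Proposition~\ref{prop:w2}}

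Let $x_t$ and $x_t'$ be the trajectories for $\theta$ and $\theta'$ from the same initial point $x_0$.
Since $\norm{v_\theta(t,x)}\le A(1+\norm x)$, Gr\"onwall's inequality gives $1+\norm{x_t}\le e^A(1+\norm{x_0})$.
A second application gives
\[
\norm{x_1-x_1'}\le Ae^{2A}(1+\norm{x_0})\norm{\theta-\theta'} .
\]
The same bounds hold for the Euler scheme, because $(1+A/K)^K\le e^A$.
Since $\rho_0$ has a finite second moment, this coupling and the triangle inequality show that $\theta\mapsto\mathcal W_2(\widehat\rho_\theta,\rho_1)$ is Lipschitz near $\theta_\lambda$.

Both parameters in \eqref{eq:shadow} tend to $\theta_\lambda$ as $\xi\to0$, so \eqref{eq:shadow} gives the first claim.
If $\cG'(\lambda)$ exists, it follows that
\[
\cG_{\sd}(\lambda,\xi)=\cG(\lambda)+\xi\lambda\,\cG'(\lambda)+o(\xi),
\]
which gives the second.
\qed

\end{document}
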